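# Exact Polynomial-Size Semidefinite Formulations for Wasserstein Robust Portfolios and Planar Robust Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which concave utilities admit an exact semidefinite formulation of Wasserstein robust portfolio optimization with box support and the one-norm ground metric. Such a formulation exists if and only if the utility is semialgebraic. Its size is then polynomial in the number of assets, for all data and with short sales allowed. This follows from a general theorem on robust optimization: for every compact convex semialgebraic set in the plane, the robust counterpart under $k$-dimensional box uncertainty has a semidefinite lift of order $O(k^4)$. No regularity of the boundary is needed. For logarithmic and exponential utility, the method gives an exact formulation with one matrix-perspective cone per sample. Over general polyhedral supports, we show that polynomial-size semidefinite formulations do not exist.

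## 1 Introduction

An investor who distrusts an estimated return distribution can maximize worst-case expected utility over a Wasserstein ball around it. Duality turns this distributionally robust optimization (DRO) problem into a program with one robust constraint per observation. Each constraint involves minimizing a *concave* utility, plus a transport cost, over the return support. The usual second dualization therefore does not apply.

Hsieh and Gan (2026) offer two remedies for $n$ assets and $N$ observations. For long-only portfolios, box support and the $\ell_1$ ground norm, they give an exact program with up to $N2^n$ constraints. Alternatively, they replace the utility by $O(\eta^{-1/2})$ tangents and obtain a small linear program with error $\eta$. We show that, on boxes, exactness and polynomial size can be achieved together.

### 1.1 Related Work and Computational Gap

Mohajerin Esfahani and Kuhn (2018) give exact compact reformulations for convex losses when the loss is piecewise affine or the support is unrestricted. Belbasi et al. (2023) note that, for bounded features, tractable reformulations are available only for piecewise affine losses. They solve related exponential-size programs by separation. Sun et al. (2025) give an exact graph formulation for logistic loss. Its size depends on the number of distinct subset sums of the transport weights, which is exponential for general weights.

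Classical robust optimization has the same gap. Its general reformulation theory covers inequalities that are concave in the uncertain parameter (Ben-Tal et al., 2015). In the convex case, exact compact counterparts are known for special structures (Ben-Tal et al., 2009).

Without uncertainty, Scheiderer (2018, 2021) proved that every closed convex semialgebraic subset of the plane has a semidefinite lift. Applying this at each vertex of a $k$-dimensional box gives order $O(2^k)$. Our main theorem reduces the order to $O(k^4)$.

The proof uses the triangulation behind the Lovász (1983) extension, and certificates in the style of Sherali and Adams (1990) and Lasserre (2001). Its quadratic case is closely related to the exactness of linearization for submodular binary quadratics; see Padberg (1989) and Burer et al. (2026). Lemma A.3 adapts the tensor-product argument of Scheiderer (2021). The new ingredients are a factorization into *monotone* squares and degree-bounded certificates at singular boundary points.

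### 1.2 Contributions

First, we prove that every compact planar convex semialgebraic constraint has an exact polynomial-size semidefinite counterpart under box uncertainty.

Second, we characterize the utilities for which the portfolio constraints have a semidefinite lift. Whenever a lift exists, one of polynomial size exists.

Third, we give an explicit exact conic formulation for logarithmic and exponential utility, which are not semialgebraic.

Fourth, we prove unconditionally that boxes cannot be replaced by arbitrary polytopes.

**Notation.** A *literal* is one of the functions $\xi_i$ or $1-\xi_i$, and $\Lambda=(\xi,\mathbf 1-\xi)$ is the vector of literals. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A function is semialgebraic if its graph is. We write
$$D_f(s,t)=f(t)-f(s)-f'(s)(t-s).$$

## 2 Preliminaries

### 2.1 Distributionally Robust Optimization Problem

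Let $\widehat x_1,\dots,\widehat x_N$ lie in $\mathfrak X=\{x:x_{\min}\le x\le x_{\max}\}$, and let $\mathcal W\subset\mathbb R^n$ be a polytope of portfolios. Fix an interval $J=[\underline y,\overline y]$, with $\underline y<\overline y$, that contains every return $\langle w,x\rangle$. The utility $U$ is finite and concave on a neighborhood of $J$.

Let $\mathcal B_\varepsilon$ be the order-one Wasserstein ball of distributions on $\mathfrak X$ around the empirical distribution, with radius $\varepsilon>0$ and ground norm $\ell_1$. The problem is
$$\sup_{w\in\mathcal W}\ \inf_{\mathbb F\in\mathcal B_\varepsilon}\mathbb E^{\mathbb F}[U(\langle w,X\rangle)].\tag{1}$$
By Wasserstein duality (Mohajerin Esfahani and Kuhn, 2018; Hsieh and Gan, 2026, Lemma 3.1), it is equivalent to maximizing $-\lambda\varepsilon+\frac1N\sum_j a_j$ subject to $(w,\lambda,a_j)\in\mathcal F(\widehat x_j)$ for all $j$, where
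$$\mathcal F(\widehat x)=\{(w,\lambda,a)\in\mathcal W\times\mathbb R_+\times\mathbb R:\ U(\langle w,x\rangle)+\lambda\|x-\widehat x\|_1\ge a\ \ \forall x\in\mathfrak X\}.$$

### 2.2 Semidefinite Lifts

A set has a *semidefinite lift of order $r$* if it is a projection of the solution set of an $r\times r$ linear matrix inequality together with affine equations.

Let $E$ be a finite-dimensional space of real functions on a set $\Omega$. Let $\mathcal P_\ell$ be the space of polynomial functions of degree at most $\ell$ on $\{0,1\}^k$. We write $\Sigma_\ell(E)$ for the cone of sums of squares of elements of $E\otimes\mathcal P_\ell$. If the vector $g$ lists a basis of that space, then
$$\Sigma_\ell(E)=\{g^\top Qg:Q\succeq0\}.$$
This cone has a lift of order $O(k^\ell\dim E)$. It is closed, because $Q\succeq0$ and $g^\top Qg\equiv0$ force $Q=0$. It is invariant under permuting and complementing the variables $\xi_i$.

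## 3 Main Results

We first write each sample constraint as a planar constraint under box uncertainty.

**Lemma 3.1 (Cube Reformulation).** *Put $k=2n$ and $d=(\widehat x-x_{\min},\,x_{\max}-\widehat x)$, and define*
$$x_i(\xi)=\widehat x_i-d_i\xi_i+d_{n+i}\xi_{n+i},\qquad T(\xi)=\langle w,x(\xi)\rangle,\qquad Y(\xi)=\lambda\langle d,\xi\rangle-a.$$
*For $w\in\mathcal W$ and $\lambda\ge0$, we have $(w,\lambda,a)\in\mathcal F(\widehat x)$ if and only if $Y\ge-U(T)$ on $[0,1]^k$.*

*Proof.* Every $\xi$ in the cube satisfies $x(\xi)\in\mathfrak X$ and $\|x(\xi)-\widehat x\|_1\le\langle d,\xi\rangle$. Every point of $\mathfrak X$ equals $x(\xi)$ for some $\xi$ attaining equality. ∎

The coefficients of $T$ and $Y$ are linear in $(w,\lambda,a)$.

### 3.1 Planar Robust Counterparts

**Theorem 3.2 (Polynomial-Size Planar Robust Counterparts).**

*(a) Let $f:\mathbb R\to\mathbb R$ be convex, semialgebraic, and affine near $+\infty$ and near $-\infty$. There are a cofinite set $\Omega\subset\mathbb R$ on which $f$ is differentiable, and a finite-dimensional function space $E$ on $\Omega$, with the following property. For every $k$ and all affine $T,Y:\mathbb R^k\to\mathbb R$,*
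$$Y\ge f(T)\text{ on }[0,1]^k\iff Y(\xi)-f(s)-f'(s)\bigl(T(\xi)-s\bigr)\in\Sigma_4(E).\tag{2}$$

*(b) For every compact convex semialgebraic $K\subset\mathbb R^2$, the set*
$$\Bigl\{(v_0,\dots,v_k)\in(\mathbb R^2)^{k+1}:\ v_0+\sum_{i=1}^k\xi_iv_i\in K\ \ \forall\xi\in[0,1]^k\Bigr\}$$
*has a semidefinite lift of order $O(k^4)$. The constant depends only on $K$.*

*Proof.* See Appendix A. ∎

**Remark 3.3 (Scope).** All the vectors $v_i$ are variables, so the uncertain constraint may depend on the decisions in any affine way. Semialgebraicity is necessary: sets with a semidefinite lift are semialgebraic, and $K$ is the slice $v_1=\dots=v_k=0$.

### 3.2 Exact Semidefinite Reformulation

**Theorem 3.4 (Characterization of Representable Utilities).** *The following are equivalent.*

1. *$U$ is semialgebraic on $J$.*
2. *For every instance with returns in $J$, the set $\mathcal F(\widehat x)$ has a semidefinite lift.*
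3. *For every such instance, $\mathcal F(\widehat x)$ has a lift consisting of the constraints of $\mathcal W$ and a semidefinite system of order $O(n^4)$.*

*The constant depends only on $U$ and $J$. If, in addition, $U$ is real-analytic with $U''<0$ on a neighborhood of $J$, the order is $O(n^2)$.*

*Proof.* See Appendix A. ∎

Thus (1) is exactly a semidefinite program with $N$ blocks of polynomial order. The theorem covers power utilities with rational exponent, and polynomial utilities that are concave on $J$. It also covers the downside-risk utilities $y-c(y_0-y)_+^a$ with $c\ge0$ and rational $a\ge1$, and finite sums and minima of all these.

### 3.3 Logarithmic and Exponential Utility

By Theorem 3.4, logarithmic utility needs a different cone. Suppose that
$$U(y)=\min_{\alpha>0}\{\alpha y+\beta(\alpha)\}\qquad(y\in J),\tag{3}$$
where $\beta$ is operator convex on $(0,\infty)$. Examples are:

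| $U(y)$ | $\beta(\alpha)$ |
|---|---|
| $\log(1+y)$ | $\alpha-1-\log\alpha$ |
| $-e^{-\gamma y}/\gamma$, with $\gamma>0$ | $(\alpha\log\alpha-\alpha)/\gamma$ |
| $(1+y)^{1-\gamma}/(1-\gamma)$, with real $\gamma\ge\frac12$, $\gamma\ne1$ | $\alpha+\frac{\gamma}{1-\gamma}\alpha^{1-1/\gamma}$ |

For matrices indexed by $0,\dots,k$, define
$$\mathcal K_\beta=\operatorname{cl}\bigl\{(P,Q,z):P,Q\succ0,\ z\ge[P^{1/2}\beta(P^{-1/2}QP^{-1/2})P^{1/2}]_{00}\bigr\}.$$
This cone is convex and has an explicit self-concordant barrier with parameter $2k+3$ (Fawzi and Saunderson, 2023, Theorem 1.1). For a quadratic polynomial $q$, let $\operatorname{Mat}(q)$ be the symmetric matrix with $q(\xi)=(1,\xi)^\top\operatorname{Mat}(q)(1,\xi)$.

**Proposition 3.5 (Matrix-Perspective Reformulation).** *Assume (3), and let $w\in\mathcal W$ and $\lambda\ge0$. Then $(w,\lambda,a)\in\mathcal F(\widehat x)$ if and only if there are entrywise nonnegative $2k\times2k$ matrices $\Pi,\Gamma$ such that*
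$$\bigl(\operatorname{Mat}(Y-\Lambda^\top\Pi\Lambda),\ \operatorname{Mat}(T-\Lambda^\top\Gamma\Lambda),\ 1\bigr)\tag{4}$$
*belongs to the dual cone $\mathcal K_\beta^*$. Hence (1) has an exact formulation with $N$ such cones and $O(Nn^2)$ variables.*

*Proof.* See Appendix A. ∎

### 3.4 General Polyhedral Supports

**Proposition 3.6 (Lower Bound Beyond Boxes).** *Let $U(y)=\sqrt{1+y}$, and let $\mathcal W$ be the unit simplex. For infinitely many $n$, there is a polytope $\mathfrak X\subset[-\frac12,0]^n$, containing $0$ and having $O(n)$ facets, such that every semidefinite lift of $\mathcal F(0)$ has order $2^{\Omega(n^{1/13})}$.*

*Proof.* See Appendix B. ∎

## 4 Conclusion

Box uncertainty increases the semidefinite size of a compact planar convex constraint by only a polynomial factor. Consequently, the Wasserstein portfolio constraints over a box have a polynomial-size semidefinite lift whenever they have any semidefinite lift. Logarithmic and exponential utility have exact polynomial-size formulations over matrix-perspective cones.

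These results concern formulation size with real coefficients. We have not estimated the utility-dependent constants or tested numerical performance. We leave open the ground norms $\ell_p$ with $1<p<\infty$.

## Appendix A: Technical Proofs

The proof of Theorem 3.2 reduces to a sum-of-squares form of the Jensen–Steffensen inequality, with degree independent of $k$. We establish it for smooth curved arcs and for powers, and then build every semialgebraic arc from these two cases.

### A.1 Chains and Certificates

A *chain* is a monotone sequence $t_0,\dots,t_k$. It assigns to each function $h$ the affine function
$$L[h](\xi)=h(t_0)+\sum_{r=1}^k\xi_r\bigl(h(t_r)-h(t_{r-1})\bigr).$$
Reversing a chain amounts to reversing and complementing the variables. Writing $\Delta_r=h(t_r)-h(t_{r-1})$ and expanding gives, for all real $\xi$,
$$L[h^2]=L[h]^2+\sum_r\Delta_r^2\,\xi_r(1-\xi_r)+2\sum_{i<r}\Delta_i\Delta_r(1-\xi_i)\xi_r.\tag{5}$$

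**Lemma A.1 (Chain Decomposition).** *Let $T,Y$ be affine, with $Y\ge f(T)$ on $\{0,1\}^k$. There are chain operators $L_\sigma$, in permuted and complemented variables, and convex weights $\omega_\sigma$ such that*
$$L_\sigma[t]=T,\qquad Y=R+\sum_\sigma\omega_\sigma L_\sigma[f].$$
*Here $R$ is a nonnegative combination of literals, and the chains consist of values of $T$ on the cube.*

*Proof.* Complement variables so that the linear coefficients of $T$ are nonnegative. For a permutation $\sigma$, let $t_r$ be the value of $T$ at the indicator vector of $\{\sigma(1),\dots,\sigma(r)\}$. This chain, with variables $\xi_{\sigma(r)}$, satisfies $L_\sigma[t]=T$.

The function $L_\sigma[f]$ equals $f(T)$ at these $k+1$ vectors. Hence $Y\ge L_\sigma[f]$ on their convex hull. These simplices cover the cube, so $\min_\xi\max_\sigma(Y-L_\sigma[f])\ge0$. The minimax theorem gives weights for which $R\ge0$ on the cube. An affine function that is nonnegative on the cube is a nonnegative combination of literals. ∎

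Say that a kernel $D(s,t)$ has *level $\ell$* if there is a single finite-dimensional $E$ such that $L[D(s,\cdot)]\in\Sigma_\ell(E)$ for every $k$ and every chain in the domain of $t$. It suffices to check nondecreasing chains. Having level $\ell$ is preserved by:

- finite sums;
- multiplication by a function $p(s)\ge0$, on replacing $E$ by $\sqrt p\,E$;
- arbitrary substitutions in $s$ and monotone substitutions in $t$.

We also use the chain rule
$$D_{g\circ h}(s,t)=D_g(h(s),h(t))+g'(h(s))D_h(s,t).\tag{6}$$
It shows that if $g$ and $h$ are nondecreasing and $D_g,D_h$ have level $\ell$, then so does $D_{g\circ h}$.

**Lemma A.2 (Monotone Squares).** *Let $\Phi(s,t)=c(s)+\sum_jp_j(s)\phi_j(t)$ be a finite sum with $p_j\ge0$ and $\phi_j$ nondecreasing. Then $\Phi^2$ has level 2.*

*Proof.* Apply (5) to $\Phi(s,\cdot)$. Each $\Delta_i\Delta_r$ is a nonnegative combination of the functions $p_jp_{j'}$. On $\{0,1\}^k$, a product of literals equals its own square. Take $E$ spanned by $c$ and all $\sqrt{p_jp_{j'}}$. ∎

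In particular, $p(s)h(t)$ has level 2 whenever $p,h\ge0$ and $h$ is monotone.

### A.2 Smooth Curved Arcs

Call a germ *Nash* if it is real-analytic and algebraic over $\mathbb R(t)$.

**Lemma A.3.** *If $f$ is Nash at $0$ and $f''(0)>0$, then $D_f$ has level 2 on a neighborhood of $(0,0)$.*

*Proof.* Let $\mathcal T$ be the algebra of finite sums of products $p(s)q(t)$ of analytic germs.

*Step 1: positive elements of $\mathcal T$.* We claim that if $\omega\in\mathcal T$ and $\omega(0,0)>0$, then $\omega$ is a finite sum of products with $p(0),q(0)>0$. Write
$$\omega=\omega(0,0)+a(s)+b(t)+\sum_{j=1}^ra_j(s)b_j(t),$$
where all the one-variable germs vanish at zero. Replace $a_jb_j$ by $(a_j+c)(b_j+c)-ca_j-cb_j-c^2$, where $c>0$ and $rc^2<\omega(0,0)$. Apart from the new products, what remains is a germ in $s$ plus a germ in $t$. Both can be taken positive at zero.

*Step 2: a nonsingular equation.* Choose a nonzero polynomial $F_0(t,z)$ with $F_0(t,f(t))=0$ and minimal degree in $z$. Then $\partial_zF_0(t,f(t))$ has finite order $e$ at zero. Write $f=P+t^{e+1}h$, where $P$ is the Taylor polynomial of degree $e$, and put $Z(t,z)=P(t)+t^{e+1}z$.

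In the expansion of $F_0(t,Z(t,z))$ in powers of $z$, the linear coefficient has order exactly $2e+1$. The higher coefficients have larger order. Setting $z=h(t)$ shows that the constant coefficient is divisible by $t^{2e+1}$. Thus $F=t^{-2e-1}F_0(t,Z)$ is a polynomial with $F(t,h(t))=0$ and $\partial_zF(0,h(0))\ne0$.

*Step 3: a positive definite quadratic form.* Put $\delta=(t-s,\ h(t)-h(s))^\top$. Expanding the polynomials $Z$ and $F$ at $(s,h(s))$ gives
$$f(t)-f(s)=\nabla Z^\top\delta+\delta^\top R_Z\delta,\qquad 0=\nabla F^\top\delta+\delta^\top R_F\delta,$$
where $R_Z,R_F$ are symmetric matrices over $\mathcal T$. Both $\nabla Z-f'(s)e_1$ and $\nabla F\ne0$ are orthogonal to $(1,h'(s))$. So the first equals $c(s)\nabla F$ with $c$ analytic.

The vector $b=\nabla F+R_F\delta$ satisfies $b^\top\delta=0$. For every constant $C$, therefore,
$$D_f=\delta^\top S\delta,\qquad S=R_Z-cR_F+Cbb^\top.$$
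Let $u=(1,h'(0))^\top$. Dividing by $(t-s)^2$ and passing to the limit gives $u^\top S(0,0)u=f''(0)/2>0$. Since $b(0,0)$ spans $u^\perp$, a large $C$ makes $S(0,0)$ positive definite.

*Step 4: monotone factors.* Write $S(0,0)=\sum_{j=1}^3v_jv_j^\top$ with pairwise nonparallel $v_j$ and $v_j^\top u>0$. To obtain such vectors, apply $(\frac23S(0,0))^{1/2}$ to a generic triple of unit vectors at mutual angles $120^\circ$, and adjust signs.

The matrices $v_jv_j^\top$ form a basis of the symmetric $2\times2$ matrices. Hence $S=\sum_j\omega_jv_jv_j^\top$ with $\omega_j\in\mathcal T$ and $\omega_j(0,0)=1$. By Step 1, $D_f$ is a finite sum of squares of functions
$$\Phi=\sqrt{p(s)q(t)}\;v_j^\top\delta\in\mathcal T.$$
Each has $\partial_t\Phi(0,0)>0$. Apply Step 1 to $\partial_t\Phi$ and integrate in $t$. Near the origin, $\Phi$ then has the form required by Lemma A.2. ∎

### A.3 Operator Convex Conjugates

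**Lemma A.4.** *Let $\beta$ be operator convex on $(0,\infty)$. For each chain in $(0,\infty)$, there are entrywise nonnegative $\Pi,\Gamma$ such that*
$$L[D_\beta(\cdot,\alpha)](\xi)\ge\Lambda^\top(\Pi+\alpha\Gamma)\Lambda\qquad(\alpha>0,\ \xi\in\mathbb R^k).$$

*Proof.* Put $\ell_u(\alpha)=1-u+u\alpha$. Up to an affine function, $\beta(\alpha)$ equals $\int_0^1(\alpha-1)^2/\ell_u(\alpha)\,dm(u)$ for a finite positive measure $m$ (Fawzi and Saunderson, 2023, Theorem 2.2). Consequently,
$$D_\beta(t,\alpha)=\int_0^1\frac{h_u(t)^2}{\ell_u(\alpha)}\,dm(u),\qquad h_u(t)=\frac{t-\alpha}{\ell_u(t)}.$$
The increments of $h_u$ along the chain are $\ell_u(\alpha)c_r(u)$, where
$$c_r(u)=\frac{t_r-t_{r-1}}{\ell_u(t_r)\ell_u(t_{r-1})}.$$
All $c_r$ have the same sign. Apply (5), discard $L[h_u]^2$, and integrate. Up to a factor 1 or 2, each product of literals receives the coefficient $\int(1-u+u\alpha)c_ic_r\,dm$. This is affine in $\alpha$ with nonnegative coefficients. ∎

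### A.4 Powers

For $s,t\ge0$, let $P_a(s,t)=t^a-s^a-as^{a-1}(t-s)$.

**Lemma A.5.** *For rational $a\ge2$, the kernel $P_a$ has level 2.*

*Proof.* Let $b=a/(a-1)\in(1,2]$. The function $\beta(\alpha)=\alpha^b/b$ is operator convex, and $P_a(s,t)=aD_\beta(t^{a-1},s^{a-1})$. For a positive chain, Lemma A.4 gives
$$L[P_a(s,\cdot)]=\Lambda^\top(\Pi+s^{a-1}\Gamma)\Lambda+(1,\xi)^\top M(s)(1,\xi)$$
with $\Pi,\Gamma\ge0$ and $M(s)\succeq0$. Substitute $s=z^{2e}$, where $e$ is a positive integer with $ea\in\mathbb Z$. Then $M$ is a matrix polynomial of degree at most $2ea$ that is positive semidefinite for all real $z$.

Every such matrix polynomial equals $G(z)^\top G(z)$ for a rectangular matrix polynomial $G$ of at most half the degree (Choi et al., 1980). So $E=\operatorname{span}\{1,z,\dots,z^{ea}\}$ works. Chains containing zero follow by closedness of $\Sigma_2(E)$. ∎

Exponents close to one need a different argument. We split the kernel into weighted pieces. Each piece is certified up to a deficit, and the leading deficits telescope.

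**Lemma A.6.** *For every rational $a>1$, the kernel $P_a$ has level 4.*

*Proof.* For $0<\mu<1$, put
$$\Psi_\mu(s,t)=s-t-\frac{s^\mu t^{1-\mu}-t}{\mu}.$$
Then $P_a(s,t)=(a-1)\Psi_{1-1/a}(s^a,t^a)$. We first treat $\Psi_\nu$ for rational
$$\nu\in[\mu_0/2,\ 2\mu_0/3],\qquad\mu_0=2^{-m},\quad m\ge3.\tag{7}$$
Put $\theta=1-\nu$.

*Step 1: notation.* Fix a nondecreasing chain and $\xi\in\{0,1\}^k$. Let $\chi_\tau$ equal $1$ for $0\le\tau<t_0$, equal $\xi_r$ for $t_{r-1}\le\tau<t_r$, and equal $0$ for $\tau\ge t_k$. Put $\bar\chi=1-\chi$. Then $L[h]=h(0)+\int\chi\,dh$. Define
$$L_\tau[h]=h(\tau)+\int_\tau^\infty\chi\,dh,\qquad H_\kappa(\tau)=\int_0^\tau\bar\chi_\rho\,d(\rho^\kappa),\qquad I_\mu=\int\chi_\tau H_{1-\mu}(\tau)\,\tau^{\mu-1}d\tau.$$
Note that $L_\tau$ is the operator of the chain $\max(t_r,\tau)$.

Write $F\succeq G$ if $F-G\in\Sigma_4(E)$ for a space $E$ that depends only on $m$ and $\nu$. Since this cone is closed and convex, such relations can be integrated. Replacing a factor $\chi$ or $\bar\chi$ by $1$, or enlarging a nonnegative weight, adds a nonnegative combination of products of literals. Whenever we do this below, the products have at most three factors, so the estimate holds in the order $\succeq$.

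Since $\Psi_{1/2}=(\sqrt t-\sqrt s)^2$, identity (5) gives
$$L[\Psi_{1/2}]\succeq I_{1/2}.\tag{8}$$

*Step 2: a weighted identity.* For $0<l<\mu<1$, put
$$\kappa=1-\mu,\quad A=t^\kappa,\quad B=t^l,\quad C=t^{\mu-l},\quad G=\tfrac l\mu P_{\mu/l}(s^l,B).$$
Direct calculation gives
$$\Psi_{\mu-l}-\Psi_\mu=\frac{AG}{\mu-l},\qquad dG=(C-s^{\mu-l})\,dB.$$
By Fubini's theorem, $\int\chi_\tau L_\tau[G]\,dA=L[AG]-\int\chi H_\kappa\,dG$. Therefore
$$\int\chi_\tau L_\tau[G]\,dA+\int\chi_\tau H_\kappa\,L_\tau[C-s^{\mu-l}]\,dB=L[AG]+Z,\tag{9}$$
where
$$Z=\iiint_{\rho<\tau<\tau'}\bar\chi_\rho\chi_\tau\chi_{\tau'}\,dA(\rho)\,dB(\tau)\,dC(\tau').$$

*Step 3: halving the exponent.* Take $\mu=2l\le\frac12$. Then $C=B$, $G=\frac12(B-s^l)^2$ and $\kappa\ge\frac12$. Put $\Delta=H_\kappa B'/A'$. As an integral of squares,
$$\tfrac12\int\chi_\tau\bigl(L_\tau[B]-s^l+\Delta(\tau)\bigr)^2dA\succeq0.$$
Expand this expression using (5) for $L_\tau$ and then (9). It equals
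$$L[AG]+Z-Z'+\tfrac12\int\chi\Delta^2dA,$$
where $Z'$ is $Z$ with $\bar\chi_\rho\chi_\tau$ replaced by $\chi_\rho\bar\chi_\tau$.

We have $\chi_\rho\bar\chi_\tau-\bar\chi_\rho\chi_\tau=\bar\chi_\tau-\bar\chi_\rho$. Integrating out the free variable gives
$$Z'-Z=\iint_{\rho<\tau}\bar\chi_\rho\chi_\tau\bigl[d(AB)(\rho)-B(\tau)\,dA(\rho)\bigr]dB(\tau)=l\,(I_l-I_{2l}).$$
Because $2\kappa\ge1>\theta$,
$$H_\kappa(\tau)^2\preceq2\kappa\int_0^\tau\bar\chi_\rho\,\rho^{2\kappa-1}d\rho\preceq\frac{2\kappa}\theta\,\tau^{2\kappa-\theta}H_\theta(\tau).$$
It follows that
$$\frac1{2l}\int\chi\Delta^2dA=\frac l{2\kappa}\int\chi H_\kappa^2\,\tau^{-2\kappa}d\tau\preceq\frac l\theta I_\nu.$$
Thus $L[\Psi_l-\Psi_{2l}]\succeq I_l-I_{2l}-\frac l\theta I_\nu$. Sum over $l=\frac14,\frac18,\dots,\mu_0$ and add (8):
$$L[\Psi_{\mu_0}]\succeq I_{\mu_0}-\frac1{2\theta}I_\nu.\tag{10}$$

*Step 4: passing from $\mu_0$ to $\nu$.* Now take $\mu=\mu_0$ and $l=\mu_0-\nu$. Then $\kappa+l=\theta$, $C=t^\nu$ and $b:=\mu_0/l\in[2,3]$. Define a shift, and a probability measure on $[0,\tau]$, by
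$$\Delta(\rho)=\frac{l\rho^l}{\kappa-l},\qquad\pi_\tau(d\rho)=\tau^{l-\kappa}d(\rho^{\kappa-l}).$$
They satisfy
$$\Delta(\rho)\,\pi_\tau(d\rho)\,dA(\tau)=dA(\rho)\,dB(\tau).\tag{11}$$
Apply Lemma A.5 to the chains $B(\max(t_r,\tau))$, with and without the shift $\Delta(\rho)$. Multiplying by two literals and integrating gives
$$\frac1b\iint\chi_\tau\Bigl\{\chi_\rho L_\tau[P_b(s^l,B)]+\bar\chi_\rho L_\tau[P_b(s^l,B+\Delta(\rho))]\Bigr\}\pi_\tau(d\rho)\,dA(\tau)\succeq0.$$
We have $\frac1bP_b(s^l,B+\Delta)=G+\Delta(C-s^\nu)+r$, where
$$r=\frac{(B+\Delta)^b-B^b}b-\Delta B^{b-1}.$$
By (9) and (11), the double integral equals $L[AG]+Z+V$, where
$$V=\iint\bar\chi_\rho\chi_\tau L_\tau[r]\,\pi_\tau(d\rho)\,dA(\tau).$$

To bound $Z$, replace its middle factor $\chi_\tau$ by $1$:
$$Z\preceq\iint_{\rho<\tau}\bar\chi_\rho\chi_\tau(\tau^l-\rho^l)\,d(\rho^\kappa)\,d(\tau^\nu)=\nu I_{\mu_0}-\frac{\nu\kappa}\theta I_\nu.$$

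To bound $V$, note that $B(t)\ge\Delta(\rho)$ for $t\ge\tau\ge\rho$. Since $2\le b\le3$, Taylor's theorem gives
$$r\le2\Delta^2B^{b-2},\qquad\partial_Br\le(b-2)\Delta^2B^{b-3}.$$
So $2\Delta^2B^{b-2}-r$ is nonnegative and nondecreasing for $t\ge\tau$. Hence $L_\tau[r]\preceq2\Delta^2L_\tau[t^{\nu-l}]$. Using (11),
$$V\preceq\frac{2l\kappa}{(\kappa-l)\theta}\int\chi_\tau H_\theta(\tau)L_\tau[t^{\nu-l}]\,d(\tau^l).$$
Expand $L_\tau$. In the resulting integral over $\tau<\tau'$, replace $\chi_\tau H_\theta(\tau)$ by $H_\theta(\tau')$. This bounds the last integral by
$$\int\chi H_\theta\,\bigl[\tau^{\nu-l}d(\tau^l)+\tau^ld(\tau^{\nu-l})\bigr]=\nu I_\nu.$$

Combining these bounds with (10) gives
$$L[\Psi_\nu]=L[\Psi_{\mu_0}]+\frac1\nu L[AG]\succeq\frac1\theta\Bigl(\kappa-\frac{2l\kappa}{\kappa-l}-\frac12\Bigr)I_\nu.$$
Since $\kappa\ge\frac78$ and $l\le\frac1{16}$, the bracket is at least $\frac78\cdot\frac{11}{13}-\frac12>0$. So $\Psi_\nu$ has level 4.

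*Step 5: all rational exponents.* For each $m$, the exponents $1/(1-\nu)$ from (7) are the rationals whose logarithms lie in an interval $[u_m,v_m]$. Here $u_m\to0$ and $v_m/u_m\ge4/3$.

Given a rational $a>1$, take $m$ large. There is then a positive integer $j$ with $(\log a)/j\in(u_m,v_m)$. Choose a rational $a_1$ close to $a^{1/j}$, and put $a_2=a/a_1^{j-1}$. Both exponents are covered by (7). Since $a=a_1^{j-1}a_2$, the chain rule (6) completes the proof. ∎

### A.5 Arbitrary Semialgebraic Arcs

**Lemma A.7.** *If $f:\mathbb R\to\mathbb R$ is convex and semialgebraic, then $D_f$ has level 4 on $(0,c)\times[0,c]$ for some $c>0$.*

*Proof.* Subtract the right tangent at zero. The claim is trivial if the resulting right germ vanishes. Otherwise, Puiseux's theorem (Bochnak et al., 1998) gives $f(t)=F(t^{1/p})$ for small $t\ge0$. Here $p$ is a positive integer, $F$ is Nash, and $F(z)=c_0z^q+\cdots$ with $c_0>0$ and $q>p$.

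Later coefficients of $F$ may be negative. We remove them using auxiliary functions. For an integer $j\ge1$ and $C_j>0$, define $f_j$ parametrically by
$$t=v^p+C_jv^{p+j},\qquad f_j(t)=\frac pqv^q+C_j\frac{p+j}{q+j}v^{q+j}\qquad(v\ge0).$$
Then $f_j'(t)=v^{q-p}$. If $u$ is the parameter of $s$, we obtain
$$D_{f_j}(s,t)=\frac pqP_{q/p}(u^p,v^p)+C_j\frac{p+j}{q+j}P_{(q+j)/(p+j)}(u^{p+j},v^{p+j}).$$
This kernel has level 4 by Lemma A.6. Inverting $z=v(1+C_jv^j)^{1/p}$ shows that $f_j(z^p)$ is Nash, with
$$f_j(z^p)=\frac pqz^q-C_j\frac{q-p}{q+j}z^{q+j}+O(z^{q+2j}).$$

Put $\widetilde f=f-\frac{c_0}{2p}\sum_{j=1}^{2p-1}f_j$. The coefficient of $z^q$ in $\widetilde f(z^p)$ is positive. The constant $C_j$ affects no coefficient below degree $q+j$. Choosing $C_1,C_2,\dots$ successively large therefore makes the coefficients of $z^{q+1},\dots,z^{q+2p-1}$ positive as well.

Grouping exponents modulo $p$ gives
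$$\widetilde f(t)=\sum_{j=0}^{p-1}\widetilde c_j\,t^{(q+j)/p}+\sum_{j=p}^{2p-1}t^{(q+j)/p}h_j(t),\qquad\widetilde c_j>0,\quad h_j(0)>0.$$
Each $h_j$ is Nash. Indeed, each residue-class part of an algebraic power series is a linear combination of its rotations by $p$th roots of unity.

The kernels of the terms in the first sum have level 4 by Lemma A.6. A term of the second sum has the form $t^ah(t)$ with $a>2$. It equals $g^{a/2}$, where $g=t^2h^{2/a}$ is Nash, has $g''(0)>0$, and is increasing for small $t\ge0$. Lemmas A.3 and A.6 and the chain rule (6) give level 4 for its kernel. Adding all the kernels proves the claim. ∎

### A.6 Proofs of the Reformulations

*Proof of Theorem 3.2.* (a) Apply Lemma A.7 on both sides of every point, using translation and reflection. By compactness, $\mathbb R$ splits into finitely many closed intervals such that $D_f$ has level 4 on each, for $s$ in its interior. We take $f$ affine on the two unbounded intervals. Let $\Omega$ be the union of the interiors.

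Fix one interval $[u,v]$ and $s\in(u,v)$. Let $\operatorname{pr}(t)$ be the point of $[u,v]$ nearest to $t$. The kernel $D_f(s,\operatorname{pr}(t))$ has level 4 for $t\in\mathbb R$. The difference $D_f(s,t)-D_f(s,\operatorname{pr}(t))$ is the sum of
$$\mathbf 1_{\{t>v\}}\bigl[f(t)-f(v)-f'_-(v)(t-v)\bigr]+\bigl(f'_-(v)-f'(s)\bigr)(t-v)_+$$
and the corresponding expression at $u$. Terms at infinite endpoints are omitted.

Each term is a nonnegative function of $s$ times a nonnegative monotone function of $t$, so it has level 2. Multiply by the indicator of $s\in(u,v)$ and sum over the intervals. Then $D_f$ has level 4 on $\Omega\times\mathbb R$. Let $E$ be a corresponding space that contains the constants.

If $Y\ge f(T)$ on the cube, Lemma A.1 gives
$$Y-f(s)-f'(s)(T-s)=R+\sum_\sigma\omega_\sigma L_\sigma[D_f(s,\cdot)]\in\Sigma_4(E).$$
Conversely, elements of $\Sigma_4(E)$ are nonnegative, and $f$ is the supremum of its tangents at points of $\Omega$. So membership implies $Y\ge f(T)$ at every vertex. Convexity extends this to the cube.

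(b) Assume $K\ne\varnothing$, and put
$$f(t)=\max_{|\alpha|\le1}\ \min_{(t',y)\in K}\{y+\alpha(t-t')\}.$$
This function is convex and semialgebraic. It is affine on either side of the projection of $K$. Its epigraph is the intersection of the supporting half-planes of $K$ whose outer normals are within $45^\circ$ of $(0,-1)$. Thus $K$ is the intersection of four such epigraphs in rotated coordinates. Apply (a) to each. ∎

*Proof of Theorem 3.4.* Assume statement 1. Extend $-U|_J$ by its one-sided tangents at the endpoints of $J$. Lemma 3.1 and Theorem 3.2(a) then give statement 3. If $U$ is analytic with $U''<0$, Lemma A.3 replaces Lemma A.7, and (2) holds with $\Sigma_2(E)$.

Statement 3 implies statement 2. Finally, assume statement 2. Take the one-point box $\{(\underline y,\overline y)\}$ and the unit simplex in $\mathbb R^2$. Then $\mathcal F(\widehat x)$ maps linearly onto the hypograph of $U|_J$. This hypograph is semialgebraic by the Tarski–Seidenberg theorem. ∎

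*Proof of Proposition 3.5.* We first show that
$$(A,B,1)\in\mathcal K_\beta^*\iff A+\alpha B+\beta(\alpha)e_0e_0^\top\succeq0\quad\forall\alpha>0.$$
For necessity, take $Q=\alpha P$ and let $P$ tend to a rank-one matrix. For sufficiency, diagonalize simultaneously, so that $P=\sum_r v_rv_r^\top$ and $Q=\sum_r\alpha_rv_rv_r^\top$. The matrix in the definition of $\mathcal K_\beta$ is then $\sum_r\beta(\alpha_r)v_rv_r^\top$. Sum the inequalities at the pairs $(\alpha_r,v_r)$.

Hence the triple (4) lies in $\mathcal K_\beta^*$ exactly when
$$Y+\alpha T+\beta(\alpha)\ge\Lambda^\top(\Pi+\alpha\Gamma)\Lambda\qquad(\alpha>0,\ \xi\in\mathbb R^k).\tag{12}$$
The right side is nonnegative on the cube. Minimizing over $\alpha$ gives $Y+U(T)\ge0$ there.

Conversely, let $\alpha(t)$ be a minimizer in (3) at $y=t$. Then $\beta'(\alpha(t))=-t$, so $\alpha(\cdot)$ is decreasing and
$$\alpha t+\beta(\alpha)-U(t)=D_\beta(\alpha(t),\alpha).$$
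Lemma A.1 with $f=-U$ gives
$$Y+\alpha T+\beta(\alpha)=R+\sum_\sigma\omega_\sigma L_\sigma[D_\beta(\alpha(\cdot),\alpha)].$$
Apply Lemma A.4 to each chain. Absorb $R=R\,(\xi_1+(1-\xi_1))$ into $\Pi$. This yields (12). ∎

## Appendix B: Lower Bound for Polyhedral Supports

We use two published results. First, if a polytope has a semidefinite lift of order $r$, then any matrix of slacks of valid inequalities at its points has positive semidefinite rank at most $r+1$ (Gouveia et al., 2013). Second, the slack matrix of the correlation polytope
$$\mathrm{COR}_m=\operatorname{conv}\{zz^\top:z\in\{0,1\}^m\}$$
has positive semidefinite rank $2^{\Omega(m^{2/13})}$ (Lee et al., 2015). The geometric weights below follow an idea of Matsui (1996).

*Proof of Proposition 3.6.* Let $P$ consist of the symmetric arrays $(p_{ij})$ with $p_i:=p_{ii}\in[0,1]$ and
$$\max(0,p_i+p_j-1)\le p_{ij}\le\min(p_i,p_j).$$
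Let $\phi(p)\ge0$ list the numbers $(4^i+1)p_i$ and $1-p_i$, the numbers $p_{ij}$ and $1-p_{ij}$ for $i<j$, and one zero coordinate representing cash. Then $n=m(m+1)+1$. Moreover, $s(p):=\|\phi(p)\|_1$ equals a constant plus $\sum_i4^ip_i$.

Let $\widehat s$ be the affine function obtained from $s^2$ by replacing each $p_ip_j$ with $p_{ij}$. The inequalities defining $P$ imply $|p_{ij}-p_ip_j|\le p_i(1-p_i)$. Hence
$$\widehat s-s^2=\sum_{i,j}4^{i+j}(p_{ij}-p_ip_j)\ge\frac13\sum_i16^ip_i(1-p_i).$$
So $\widehat s-s^2$ vanishes at the vertices of $\mathrm{COR}_m$ and is positive elsewhere on $P$.

For each facet inequality $q\ge0$ of $\mathrm{COR}_m$, choose $\delta_q>0$ so small that $g_q=\widehat s+\delta_qq$ is at least $s^2$ at every vertex of $P$. By concavity of $g_q-s^2$, this holds throughout $P$. The coordinates of $\phi$ span the affine functions, so $g_q=\langle\gamma_q,\phi\rangle$ for some vector $\gamma_q$.

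For small $\rho>0$, take the pyramid
$$\mathfrak X=-\rho\operatorname{conv}(\{0\}\cup\phi(P))\subset[-\tfrac12,0]^n.$$
It has $O(n)$ facets. Slice $\mathcal F(0)$ at $a=1$ and $\lambda=1/(2n)$. The slice consists of the $w\in\mathcal W$ with
$$1+\langle w,x\rangle-(1-\lambda\|x\|_1)^2\ge0\qquad\forall x\in\mathfrak X.\tag{13}$$
The left side is concave on $\mathfrak X$, so the slice is a polytope.

Let $w_q$ have risky weights $2\lambda-\lambda^2\rho(\gamma_q)_i$, with the remainder in cash. For small $\rho$, all these finitely many portfolios lie in $\mathcal W$. At $w_q$, the left side of (13) is zero at the apex. At $x=-\rho\phi(p)$ it equals $\lambda^2\rho^2(g_q(p)-s(p)^2)\ge0$. Thus $w_q$ belongs to the slice.

When $p$ is a vertex of $\mathrm{COR}_m$, this slack is $\lambda^2\rho^2\delta_q\,q(p)$. These numbers form a positively rescaled transpose of the slack matrix of $\mathrm{COR}_m$. The two cited results give the bound. ∎
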